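# How Many Control Tiers Does a Multi-Cell Network Need? Sharp Worst-Case Delay Exponents for Hierarchical Interference Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that coordinates more cells must act on older information. We determine how much this costs in the worst case, and how much of the cost a hierarchy can recover. The setting is per-slot nonconvex resource allocation in planar networks of any size, with bounded Lipschitz utilities, finite-range interference, power back-off, and hard interference limits. Cell states are exogenous and mutually independent. A base station knows the current states of adjacent cells, and all other information arrives with a delay proportional to distance. Suppose that forecast errors at age $\tau$ are sub-Gaussian with scale $(\varepsilon\tau)^p$, and that each base station may use $h$ delayed snapshots, one per control tier. For fixed $h$, the minimax loss per cell against the zero-delay centralized optimum is of order $\varepsilon^{\theta_h}$, up to a factor $\sqrt{\log(1/\varepsilon)}$, where

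$$\frac1{\theta_h}=\frac1p+\Big(\sum_{k=0}^{h-1}(2p)^{-k}\Big)^{-1}.$$

Every additional tier therefore improves the exponent. For $p>1/2$, the minimax loss over all causal policies is $\Theta(\varepsilon^{2p/(2p+1)})$, and $(1+o(1))\log_{2p}\log(1/\varepsilon)$ tiers are necessary and sufficient to attain this order. In the policy that attains these bounds, each master optimizes against one sampled forecast and commits only the interference budgets on the borders between its subclusters. The lower bounds already hold on a line of cells with one continuously tunable reflecting element per cell.

**Keywords:** multi-cell coordination; hierarchical control; backhaul delay; interference budgets; reconfigurable intelligent surface (RIS); mobility prediction; minimax bounds

## 1. Introduction

Beamforming, RIS configuration, association, and power control are coupled across cells by interference. A change in one cell can alter the best decision many cells away, but news of that change takes time to cross the backhaul. A common response is a hierarchy, in which slow masters coordinate regions and fast slaves react to local conditions.

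Summaq et al. [1] develop such an architecture for RIS-assisted integrated sensing and communication. Their masters grant pairwise interference budgets, their base stations enforce the grants locally, and Kalman prediction compensates for stale neighbor messages. They report simulated gains from hierarchy, prediction, and delay awareness.

**Research gap and motivation.** The analysis in [1] leaves three questions open. First, its delay bound (Theorem 3 there) compares a fixed policy with itself, so it does not say how close any delayed policy can come to the centralized optimum. Second, its bound for the hierarchy (Theorem 4 there) takes the distance between hierarchical and centralized actions as an input. Third, it does not establish whether hierarchy is needed, or how many tiers to use. Matni, Ames, and Doyle [2] identify the lack of quantitative tools for choosing the number of layers as a general gap in control architecture. We answer these questions for per-slot interference coordination, in the minimax sense.

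### 1.1. Related Work

Delayed information in teams goes back to Marschak and Radner [3]. The closest recent work is by Moeller and Krishnamachari [4], who optimize the radius of a single synchronized snapshot for quadratic costs and explicitly exclude observations of mixed ages. We adopt their notion of a snapshot, allow any number of snapshots, and treat constrained nonconvex problems. The idea that upper tiers should allocate with older data while lower tiers refine with newer data appears in Van Zandt's models of real-time resource allocation [5].

Throughput regions under delayed network-state information are characterized in [6,7]. Johnston and Modiano [8] let delay grow with distance and show that distributed scheduling can outperform centralized scheduling. Ballotta, Jovanović, and Schenato [9] find a related trade-off for linear consensus. McCaul [10] relates depth to the stability of hierarchies of majority votes. In networked reinforcement learning, Zhang et al. [11] prove near-optimality of local policies under a weak-interaction condition, with undelayed local observations. To our knowledge, matching upper and lower exponents as a function of the number of tiers have not been obtained before.

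Our construction combines several known ideas. Pairwise interference budgets parametrize coordinated beamforming in Zhang and Cui [12]. Shifted grids and nested dissections are standard in geometric approximation algorithms [13,14]. Telescoping the loss against a clairvoyant is used for anticipatory algorithms [15], and exchanging the true state with a posterior sample is the basic step in [16].

### 1.2. Contributions

The following results hold for independent exogenous states, under the regularity assumptions of Section 2.

- We give a hierarchical policy that never violates the interference limits and whose loss per cell is bounded independently of network size. It needs neither convexity nor weak coupling (Theorem 1).
- We prove lower bounds for all causal policies and for all policies of a given depth, on an explicit RIS network (Theorem 2).
- We determine the minimax loss up to logarithmic factors, at each fixed depth and at unrestricted depth, for every continuous forecast-error profile (Theorem 3).
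- For power-law forecast errors with $p>1/2$, we determine the unrestricted loss up to constants and the required depth to leading order (Theorem 4).
- The same order of loss holds with unlimited interference range when the path-loss exponent exceeds $3+1/(2p-1)$. This variant has finite-dimensional actions and no hard interference limits (Theorem 5).

### 1.3. Organization of the Paper

Section 2 gives the model and Section 3 the hierarchy. Section 4 contains the theorems and proofs. Sections 5 and 6 describe the timing and cost of the policy. Section 7 discusses consequences and limitations, and Section 8 concludes.

## 2. System Model

The cells form a set $V\subset\mathbb R^2$ of $n$ points, and $|i-j|$ denotes distance in the maximum norm. Write

$$N[i]=\{j\in V:|i-j|\le1\},\qquad N(i)=N[i]\setminus\{i\},$$

and assume $|N[i]|\le D$. Actions do not affect future states, so it suffices to study one slot, placed at time $0$.

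### 2.1. Utility and Interference Model

Cell $i$ has a Euclidean state $x_i$, such as its users' positions or channel parameters. Put $\|x-x'\|=\sum_j\|x_j-x'_j\|_2$. The base station (BS) of cell $i$ chooses a mode $\mu_i\in\{1,\dots,Q\}$, such as an association pattern. It also chooses an action $a_i$ in a compact metric space $A_i$, which may include precoders, powers, and RIS phases of any dimension.

BS $i$ causes interference $g_{ij}(x,\mu,a_i)\in[0,1]^m$ in each cell $j\in N(i)$, with one coordinate per protected user or subband. Cell $i$ earns $f_i(x,\mu,a_i,y_i)\in[0,1]$, subject to the coordinatewise constraint

$$y_i:=\sum_{j\in N(i)}g_{ji}(x,\mu,a_j)\le\Gamma_i. \tag{1}$$

The functions $f_i$ and $g_{ij}$ are continuous and depend on $(x,\mu)$ only through $N[i]$.

**Assumption 1.** For a constant $K$, every coordinate of $\Gamma_i$ is at least $1/K$, and the following hold.

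**(A1)** $f_i$ is $K$-Lipschitz in $x$. It is nonincreasing and $K$-Lipschitz in $y\in\mathbb R_+^m$ for the $\ell^1$ norm.

**(A2)** $g_{ij}(x',\mu,a)\le e^{K\|x-x'\|}g_{ij}(x,\mu,a)$.

**(A3)** For each $a\in A_i$ and $s\in[0,1]$, there is $a^s\in A_i$ such that, for all arguments,

$$g_{ij}(x,\mu,a^s)\le s\,g_{ij}(x,\mu,a),\qquad f_i(x,\mu,a^s,y)\ge f_i(x,\mu,a,y)-K(1-s).$$

Condition (A2) says that interference in decibels is Lipschitz in the state. Condition (A3) describes power back-off.

### 2.2. State Prediction Model

Let $X_j$ be the random state of cell $j$ at time $0$. The $\sigma$-field $\mathcal F_j(\tau)$ contains that cell's observations up to time $-\tau$, and decreases with $\tau$. A *forecast profile* is a continuous nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$ and $0<\sigma(1)\le1$.

**Assumption 2.**

**(A4)** $X_j$ is $\mathcal F_j(0)$-measurable, and the fields $\mathcal F_j(0)$, $j\in V$, are independent.

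**(A5)** Under the conditional law of $X_j$ given $\mathcal F_j(\tau)$, every 1-Lipschitz function $\psi$ satisfies

$$\mathbb E\,e^{\lambda(\psi-\mathbb E\psi)}\le e^{\lambda^2\sigma(\tau)^2/2}\qquad(\lambda\in\mathbb R).$$

By Gaussian concentration [17], (A5) holds for a Gaussian forecast with covariance at most $\sigma(\tau)^2I$. The main example is

$$\sigma(\tau)=(\varepsilon\tau)^p,\qquad p>0,\quad 0<\varepsilon\le\tfrac12. \tag{2}$$

Here $\varepsilon$ is the one-hop latency divided by the time over which the state becomes unpredictable. First-order Gauss–Markov fading has $p=1/2$. A position predicted from a known position and velocity, under white Gaussian acceleration, has $p=3/2$.

### 2.3. Backhaul Model and Depth

Information travels at unit speed, and each BS senses its adjacent cells directly. All policies may use a common random seed independent of the observations, and must satisfy (1) almost surely.

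A policy is **causal** if the decision of BS $i$ depends only on the seed, on $\mathcal F_j(0)$ for $j\in N[i]$, and on $\mathcal F_j(|i-j|)$ for other $j$.

The *snapshot of age $\tau$* at $i$ consists of all $\mathcal F_j(\tau)$ with $|i-j|\le\tau$. A policy has **depth $h$** if each BS uses only the seed, its fresh local information, and at most $h$ snapshots. The ages are deterministic and may differ between BSs. Depth thus counts the supervisory loops that inform a decision. Computation and message size are unrestricted.

### 2.4. Problem Formulation

Let $\mathrm{OPT}(x)$ be the maximum of $\sum_if_i$ subject to (1). The loss of a policy $\pi$ is

$$\Delta(\pi)=\frac1n\,\mathbb E\Big[\mathrm{OPT}(X)-\sum_if_i\Big].$$

Fix $D\ge3$, $m\ge4$, $Q\ge1$, $K\ge3$, and $\sigma$. Define $\Delta_h=\sup\inf_\pi\Delta(\pi)$, where the supremum is over networks of all sizes satisfying the assumptions and the infimum is over depth-$h$ policies. Define $\Delta_\infty$ in the same way with causal policies.

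We will compare these losses with

$$\delta_h=\inf_{1=r_0\le r_1\le\dots\le r_h}\max\Big\{\frac1{r_h},\ \max_{1\le k\le h}\frac{\sigma(r_k)}{\sqrt{r_{k-1}}}\Big\},\qquad
\delta_\infty=\sup_{r\ge1}\min\Big\{\frac1r,\frac{\sigma(r)}{\sqrt r}\Big\}. \tag{3}$$

Every $r\ge1$ either exceeds $r_h$ or lies in some $[r_{k-1},r_k]$, so $0<\delta_\infty\le\delta_h$. Taking all $r_k=1$ gives $\delta_h\le1$.

Throughout, $c$ and $C$ are positive constants that depend only on $D,m,Q,K$, and on $p$ and $\alpha$ where these appear.

## 3. Proposed Sample-and-Commit Framework

### 3.1. Interference Budgets and Slave Decisions

The coordination variable of cell $i$ is $b_i=(\mu_i,(\beta_{ji})_{j\in N(i)})$. Here $\beta_{ji}\in[0,1]^m$ is the budget granted to BS $j$, and $\sum_j\beta_{ji}\le\Gamma_i$. Given these variables, BS $i$ uses its fresh information to solve

$$U_i(x,b)=\max\Big\{f_i\Big(x,\mu,a,\sum_j\beta_{ji}\Big):\ a\in A_i,\ g_{ij}(x,\mu,a)\le\beta_{ij}\ \text{ for all }j\in N(i)\Big\}. \tag{4}$$

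The feasible set is compact, and it is nonempty by (A3). We fix a measurable maximizer. The function $U_i$ depends only on the coordinates in $\mathcal I_i:=N[i]$. Write $H=\sum_iU_i$.

### 3.2. Nested Clusters and Tier Assignment

Let $\mathcal P_1,\dots,\mathcal P_h$ be partitions of $V$ into clusters, each refining the next. Every cluster has a master. The *tier* $t(j)$ of the variable $b_j$ is the least $k$ for which $\{i:j\in\mathcal I_i\}$ lies in one cluster of $\mathcal P_k$. If there is no such $k$, set $t(j)=h+1$. Since $j\in\mathcal I_j$,

$$j\in\mathcal I_i\ \text{ and }\ t(j)\le k\le h\quad\Longrightarrow\quad i\text{ and }j\text{ share a cluster of }\mathcal P_k. \tag{5}$$

Each $b_j$ is restricted to a finite set $B_j$. When $t(j)=h+1$, this set is a single default value.

### 3.3. Master Decisions

Fix ages $\tau_1\le\dots\le\tau_h$. The tiers act in the order $h,h-1,\dots,1$.

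For $S\in\mathcal P_k$, let $z$ range over assignments to the tier-$k$ variables in $S$. Define

$$F_S(x,z)=\max_{b_j\in B_j:\ j\in S,\ t(j)<k}\ \sum_{i\in S}U_i(x,b), \tag{6}$$

with higher-tier variables held at their committed values. By (5), every variable of tier at most $k$ in this sum belongs to $S$. Every other variable in it is a default or was committed by the master of a cluster containing $S$.

Each cell $j$ draws a sample $\widetilde X_j^k$ from the law of $X_j$ given $\mathcal F_j(\tau_k)$, using new independent randomness. The master of $S$ then commits

$$\widehat z_S\in\arg\max_zF_S(\widetilde X^k,z). \tag{7}$$

The master thus plans its whole cluster, but fixes only the variables that its subclusters share.

## 4. Theoretical Analysis

### 4.1. Exactness of the Budget Decomposition

**Lemma 1** (Budget Decomposition). *Under Assumption 1:*

*(i) For every $b$, the decisions (4) satisfy (1) and earn at least $H(x,b)$. Moreover, $\max_bH(x,b)=\mathrm{OPT}(x)$.*

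*(ii) $U_i(\cdot,b)$ is $2K^2$-Lipschitz.*

*(iii) For $0<\eta\le1$, there is a finite set $B_i^\eta$ of coordination values with $\log|B_i^\eta|\le C\log(e/\eta)$ and the following property. For any $x$ and $b$, replacing $b_i$ by a suitable element of $B_i^\eta$ lowers $H(x,b)$ by at most $C\eta$.*

**Proof.** (i) The actual interference satisfies $y_i\le\sum_j\beta_{ji}\le\Gamma_i$, and $f_i$ is nonincreasing in $y_i$. This proves the first claim and $H\le\mathrm{OPT}$. For equality, take the modes of an optimal decision and use its interference vectors as budgets.

(ii) Let $a$ attain (4) at $x$, and put $s=e^{-K\|x-x'\|}$. By (A2) and (A3), $a^s$ is feasible at $x'$. Its value there is at least

$$U_i(x,b)-K\|x-x'\|-K(1-s)\ge U_i(x,b)-2K^2\|x-x'\|.$$

Exchanging $x$ and $x'$ completes the argument.

(iii) Keep $\mu_i$, and round every coordinate of each $(1-\eta)\beta_{ji}$ up to a multiple of $\eta/(KD)$. The new budgets lie in $[0,1]^m$. Their sum is at most $(1-\eta)\Gamma_i+\eta/K\le\Gamma_i$. There are at most $Q(1+KD/\eta)^{mD}$ outcomes.

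Each neighbor regains feasibility by backing off with $s=1-\eta$, and loses at most $K\eta$. The total incoming budget of cell $i$ grows by at most $\eta/K$ per coordinate, so $U_i$ falls by at most $m\eta$. No other term changes. □

### 4.2. Loss Caused by Early Commitment

The next result allows general dependence sets $\mathcal I_i$, which Section 4.6 will need.

**Proposition 1** (Commitment Bound). *Suppose Assumption 2 holds. Let each $U_i$ be bounded, depend only on the coordinates in a set $\mathcal I_i\ni i$, and be $\lambda_{ij}$-Lipschitz in $x_j$. Suppose all row and column sums of $(\lambda_{ij})$ are at most $\Lambda$. Then the output $\widehat b$ of (7) satisfies*

$$\mathbb E\Big[\max_{b\in\prod_jB_j}H(X,b)-H(X,\widehat b)\Big]\le\Lambda\sum_{k=1}^h\sigma(\tau_k)\sqrt{2n\sum_{j:\,t(j)=k}\log|B_j|}. \tag{8}$$

**Proof.** *Step 1 (telescoping).* Let $\Phi_k$ be the maximum of $H(X,\cdot)$ over the variables of tier at most $k$, with all others at their committed values. The left side of (8) is $\mathbb E[\Phi_h-\Phi_0]$. By (5), the maximization separates over the clusters of $\mathcal P_k$. Hence

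$$\Phi_k-\Phi_{k-1}=\sum_{S\in\mathcal P_k}\Big[\max_zF_S(X,z)-F_S(X,\widehat z_S)\Big]. \tag{9}$$

*Step 2 (exchanging state and sample).* Condition on all $\mathcal F_j(\tau_k)$ and on the randomness used above tier $k$. Denote this conditional expectation by $\mathbb E_k$. Higher tiers use older information, so their commitments, and hence the functions $F_S$, are now fixed.

By (A4), $X$ and $\widetilde X^k$ are conditionally independent and have the same product law. Put $\overline F(z)=\mathbb E_kF_S(X,z)$. Since $\widehat z_S$ is a function of $\widetilde X^k$, the conditional mean of the bracket in (9) equals

$$\mathbb E_k\big[F_S(\widetilde X^k,\widehat z_S)-\overline F(\widehat z_S)\big]\le\mathbb E_k\max_zY_z,\qquad Y_z:=F_S(\widetilde X^k,z)-\overline F(z).$$

*Step 3 (concentration).* A maximum preserves a common Lipschitz bound. Thus $F_S(\cdot,z)$ is $\ell_j$-Lipschitz in $x_j$, where $\ell_j=\sum_{i\in S}\lambda_{ij}$, and

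$$\sum_j\ell_j^2\le\Lambda\sum_j\ell_j\le\Lambda^2|S|.$$

Reveal the independent samples one at a time. Given the earlier samples, the $j$th martingale increment of $Y_z$ is a centered $\ell_j$-Lipschitz function of $\widetilde X_j^k$. Applying (A5) to each increment gives

$$\mathbb E_ke^{\lambda Y_z}\le e^{\lambda^2v/2},\qquad v=\Lambda^2|S|\sigma(\tau_k)^2.$$

If $z$ has $M_S$ possible values, Jensen's inequality yields $\mathbb E_k\max_zY_z\le\lambda^{-1}\log M_S+\lambda v/2$ for every $\lambda>0$. The infimum over $\lambda$ is $\sqrt{2v\log M_S}$.

*Step 4 (summation).* We have $\sum_S|S|=n$ and $\sum_S\log M_S=\sum_{t(j)=k}\log|B_j|$. Apply the Cauchy–Schwarz inequality over $S$, then sum over $k$. □

**Theorem 1** (Achievable Loss). *Let $L_0=1$, let $2\le L_1<\dots<L_h$ be powers of two, and let $\eta_k\in(0,1]$. Every network satisfying Assumptions 1 and 2 has a depth-$h$ policy that always satisfies (1) and has*

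$$\Delta(\pi)\le C\Big[\frac1{L_h}+\sum_{k=1}^h\Big(\sigma(4L_k)\sqrt{\frac{\log(e/\eta_k)}{L_{k-1}}}+\frac{\eta_k}{L_{k-1}}\Big)\Big]. \tag{10}$$

**Proof.** Choose $\xi$ uniformly in $[0,L_h)^2$. Form $\mathcal P_k$ from the half-open squares of the grid $\xi+L_k\mathbb Z^2$. Set $\tau_k=4L_k$, and set $B_j=B_j^{\eta_k}$ when $t(j)=k\le h$.

By (5), every variable needed by BS $i$ is a default or comes from a master whose cluster contains $i$. The tier-$k$ master among these uses its ancestors' commitments and samples from within distance $L_k+1\le\tau_k$ of $i$. The policy therefore has depth $h$. It is feasible by Lemma 1(i).

If $t(j)>k\ge1$, the tier-$k$ grid cuts the square $j+[-1,1]^2$. This has probability at most $4/L_k$. Consequently, the number $n_k$ of tier-$k$ variables satisfies

$$\mathbb E_\xi n_k\le4n/L_{k-1}\qquad(1\le k\le h+1).$$

Start from a maximizer of $H(x,\cdot)$ and move its variables into the sets $B_j$ one at a time. Imposing a default costs at most $D$. Rounding a tier-$k$ variable costs at most $C\eta_k$ by Lemma 1(iii). Proposition 1 applies with $\Lambda=2K^2D$, so

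$$n\Delta(\pi)\le Dn_{h+1}+C\sum_{k=1}^h\Big(\eta_kn_k+\sigma(4L_k)\sqrt{n\,n_k\log(e/\eta_k)}\Big).$$

Averaging over $\xi$ and using concavity of the square root gives (10). Some fixed $\xi$ does at least as well. □

The factor $L_{k-1}^{-1/2}$ in (10) is the benefit of hierarchy. A master fixes only a fraction $O(1/L_{k-1})$ of the variables, and its forecast error is multiplied by the square root of that fraction.

### 4.3. Lower Bounds on an RIS-Assisted Line Network

Place cells $1,\dots,n$ on a line at unit spacing. Each cell has one user, one RIS phase $\phi_i\in\mathbb R/2\pi\mathbb Z$, and powers $P_{i\nu}\in[0,1]$ on four subbands $\nu=0,1,2,3$. The scalar state $X_i$ is the phase of the reflected serving path. User $i$ hears interference from BS $i+1$. Its signal-to-interference-plus-noise ratio and capped rate are

$$s_{i\nu}=\frac{P_{i\nu}\,[9+\cos(\phi_i+X_i+\nu\pi/2)]}{7+P_{i+1,\nu}\,[2+\cos(\phi_{i+1}+\nu\pi/2)]},\qquad f_i=\frac14\sum_\nu\min\{1,\log_2(1+s_{i\nu})\}, \tag{11}$$

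where $P_{n+1,\nu}=0$. With $\iota=\sqrt{-1}$, each bracket has the form $|u+ve^{\iota\phi}|^2$, the gain of a direct path plus a reflected path.

Take $g_{i+1,i}$ to be one third of the vector of interference terms, $g_{i,i+1}=0$, and $\Gamma_i=(1,1,1,1)$. Then (1) is inactive, and Assumption 1 holds with $D=3$, $m=4$, and $K=3$. Full power with $\phi_{i+1}=\phi_i+X_i$ gives every cell utility 1. Hence $\mathrm{OPT}=n$.

Define the phase mismatch $\zeta_i=e^{\iota\phi_{i+1}}-e^{\iota(\phi_i+X_i)}$.

**Lemma 2** (Cost of Phase Mismatch).

*(i) For all powers and phases, $n-\sum_if_i\ge\big(\sum_{i<n}|\zeta_i|-24\big)/160$.*

*(ii) Let $i<i'$, and suppose $\phi_i,\phi_{i'}$ are measurable with respect to a $\sigma$-field $\mathcal H$. Suppose that, given $\mathcal H$, the sum $Y=X_i+\dots+X_{i'-1}$ is Gaussian with standard deviation at least $v$. Then*

$$\mathbb E\sum_{l=i}^{i'-1}|\zeta_l|\ge c\min\{1,v\}.$$

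**Proof.** (i) For $i<n$, let $d_{i\nu}$ be the denominator of $s_{i\nu}$ minus its numerator, and put $T_i=\sum_\nu(d_{i\nu})_+$. The denominator is at most 10, and $1-\log_2(1+s)\ge(1-s)/2$ on $[0,1]$. Therefore $1-f_i\ge T_i/80$.

Write $q_{i\nu}=1-P_{i\nu}$ and $q_i=\sum_\nu q_{i\nu}$. The serving gain is at least 8 and the interfering gain is at most 3, so

$$d_{i\nu}\ge\operatorname{Re}(\iota^\nu\zeta_i)+8q_{i\nu}-3q_{i+1,\nu}.$$

The four real parts sum to zero. Their positive parts sum to $|\operatorname{Re}\zeta_i|+|\operatorname{Im}\zeta_i|\ge|\zeta_i|$. It follows that

$$T_i\ge8q_i-3q_{i+1}\qquad\text{and}\qquad T_i\ge|\zeta_i|-3q_{i+1}.$$

Adding these and summing over $i<n$ gives $2\sum T_i\ge\sum|\zeta_i|-6q_n$. Finally, $q_n\le4$ and $f_n\le1$.

(ii) Multiply $\zeta_l$ by $e^{\iota(X_{l+1}+\dots+X_{i'-1})}$ and sum. The terms telescope, so

$$\sum_{l=i}^{i'-1}|\zeta_l|\ge|e^{\iota(\phi_{i'}-\phi_i)}-e^{\iota Y}|.$$

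Let $Y'$ be a conditionally independent copy of $Y$. By the triangle inequality, the conditional mean of the right side is at least

$$\tfrac12\mathbb E\big[|e^{\iota Y}-e^{\iota Y'}|\,\big|\,\mathcal H\big]=\mathbb E_Z|\sin(uZ)|,$$

where $Z$ is standard normal and $u\ge v/\sqrt2$. The ratio $\mathbb E|\sin(uZ)|/\min\{1,u\}$ is continuous and positive on $(0,\infty)$. Its limits at the two ends are $\sqrt{2/\pi}$ and $2/\pi$, so it is bounded away from zero. □

**Theorem 2** (Converse). *In network (11), suppose (A4) holds. Suppose each $X_j$ is Gaussian with variance at least 1, and is conditionally Gaussian given $\mathcal F_j(\tau)$ with variance at least $\min\{1,\sigma(\tau)^2\}$. Then*

$$\Delta(\pi)\ge c\,\delta_\infty-\frac Cn\quad\text{for every causal policy},$$

$$\Delta(\pi)\ge\frac{c\,\delta_h}{h+1}-\frac Cn\quad\text{for every depth-}h\text{ policy}.$$

**Proof.** *Step 1 (a common argument).* Let $r\ge1$, $\rho=\lceil r\rceil$, and $0<u\le1$. Suppose that a set $E$ of BSs has one of two properties:

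- each member sees no cell farther than $\rho$ from itself; or
- each member sees every such cell $j$ only through $\mathcal F_j(\tau)$, for a common $\tau$ with $\sigma(\tau)\ge u$.

Take $i<i'$ in $E$ with $i'-i\ge4\rho$. The $\rho$ cells in $J=\{i+\rho+1,\dots,i+2\rho\}$ are farther than $\rho$ from both. Generate $\mathcal H$ by the seed, by $\mathcal F_j(0)$ for $j\notin J$, and, in the second case, by $\mathcal F_j(\tau)$ for $j\in J$.

Both phases are $\mathcal H$-measurable. Given $\mathcal H$, the states in $J$ are independent Gaussians with variances at least $u^2$. Lemma 2(ii) applies with $v=u\sqrt r$.

Selecting every $4\rho$-th member of $E$ gives at least $|E|/(8r)-1$ such pairs, with disjoint ranges of summation. Lemma 2(i) then yields

$$\Delta(\pi)\ge c\,\frac{|E|}n\min\Big\{\frac1r,\frac u{\sqrt r}\Big\}-\frac Cn. \tag{12}$$

*Step 2 (causal policies).* Apply (12) with $E=V$, $\tau=r$, and $u=\min\{1,\sigma(r)\}$. Take the supremum over $r$.

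*Step 3 (critical scales).* Put $\delta=\delta_h/2$. If $\sigma(1)>\delta$, then $\delta_\infty>\delta$ and Step 2 suffices.

Otherwise set $r_0=1$. For $1\le k\le h$, let $r_k$ be the largest $r\in[1,1/\delta]$ with $\sigma(r)\le\delta\sqrt{r_{k-1}}$. This sequence is nondecreasing by induction. If $r_h=1/\delta$, then (3) would give $\delta_h\le\delta$, a contradiction. Hence every $r_k<1/\delta$, and

$$\sigma(\tau)>\delta\sqrt{r_{k-1}}\qquad\text{whenever }\tau>r_k. \tag{13}$$

*Step 4 (a missing scale).* Put $r_{h+1}=\infty$. Each BS has at most $h$ snapshot ages, so it misses one of the $h+1$ disjoint intervals $(r_{k-1},r_k]$. Some interval, say the $k$th, is missed by a set $E$ of at least $n/(h+1)$ BSs.

A member of $E$ can see a cell farther than $\lceil r_{k-1}\rceil$ only in a snapshot older than $r_{k-1}$, and therefore older than $r_k$. If no member has such a snapshot, the first case of Step 1 holds. Otherwise $k\le h$, and we take $\tau$ to be the least such age and use (13).

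In either case, (12) applies with $r=r_{k-1}$ and $u=\delta\sqrt r\le1$. The minimum in (12) equals $\delta$. □

The required states exist within our class. Take independent Brownian motions $W_j$, put $X_j=W_j(1)$, and let $\mathcal F_j(\tau)$ be generated by $W_j$ up to time $1-\min\{1,\sigma(\tau)^2\}$. This model also satisfies (A5).

### 4.4. The Depth–Delay Law

Define

$$G_h=\sum_{k=0}^{h-1}(2p)^{-k},\qquad\theta_h=\Big(\frac1p+\frac1{G_h}\Big)^{-1},\qquad\theta_\infty=\min\Big\{p,\frac{2p}{2p+1}\Big\}.$$

The exponents $\theta_h$ increase strictly to $\theta_\infty$.

**Theorem 3** (Minimax Loss at Every Depth). *For the network class of Section 2, every forecast profile, and every $h\ge1$,*

$$\frac{c\,\delta_h}{h+1}\le\Delta_h\le Ch\,\delta_h\sqrt{\log(e/\delta_h)},\qquad c\,\delta_\infty\le\Delta_\infty\le C\delta_\infty\log^{3/2}(e/\delta_\infty).$$

*For the profile (2), $\delta_h=\varepsilon^{\theta_h}$ and $\delta_\infty=\varepsilon^{\theta_\infty}$.*

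**Proof.** The lower bounds follow from Theorem 2 as $n\to\infty$. The loss never exceeds 1, so in each upper bound we may assume that the relevant $\delta$ is below $1/8$. By (3),

$$\sigma(r)\le\delta_\infty\sqrt r\qquad(1\le r<1/\delta_\infty). \tag{14}$$

*Depth $h$.* Choose a sequence in (3) with value at most $2\delta_h$. For $k\ge1$, let $L_k$ be the largest power of two with $4L_k\le\max\{r_k,8\}$. Then $L_k\ge\max\{2,r_k/8\}$. Since (14) gives $\sigma(8)\le3\delta_h$,

$$\sigma(4L_k)\le3\delta_h\sqrt{r_{k-1}}\le9\delta_h\sqrt{L_{k-1}},\qquad 1/L_h\le16\delta_h.$$

Keep only the first occurrence of each side length, and apply (10) with $\eta_k=\delta_h$.

*Unrestricted depth.* Take $L_k=2^k$ for all $k\ge1$ with $4L_k<1/\delta_\infty$, and take $\eta_k=\delta_\infty$. There are at most $\log_2(1/\delta_\infty)$ tiers, and $1/L_h\le8\delta_\infty$. Substituting (14) into (10) gives the bound.

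*Power laws.* For $\delta\le1$, put $A=\log(\delta^{1/p}/\varepsilon)$. A sequence in (3) has value at most $\delta$ exactly when

$$\log r_k\le A+\frac{\log r_{k-1}}{2p}\quad(1\le k\le h),\qquad\log r_h\ge\log(1/\delta).$$

These conditions force $AG_h\ge\log(1/\delta)$. Conversely, if that inequality holds, then $A\ge0$ and $\log r_k=AG_k$ is an admissible sequence. For $\delta=\varepsilon^\theta$, the inequality reads $(1-\theta/p)G_h\ge\theta$, which is $\theta\le\theta_h$.

Finally, $\sigma(r)/\sqrt r=\varepsilon^pr^{p-1/2}$. The supremum defining $\delta_\infty$ is attained at $r=1$ if $p\le1/2$, and at $r=\varepsilon^{-2p/(2p+1)}$ otherwise. □

### 4.5. The Number of Tiers Required

**Theorem 4** (Optimal Loss and Optimal Depth). *For the network class of Section 2 and profile (2) with fixed $p>1/2$,*

$$c\,\varepsilon^{2p/(2p+1)}\le\Delta_\infty\le C\varepsilon^{2p/(2p+1)}.$$

*The upper bound is attained with at most $\log_{2p}\log(1/\varepsilon)+C$ tiers. Conversely, if $\Delta_{h(\varepsilon)}\le M\Delta_\infty$ for a fixed $M$ as $\varepsilon\to0$, then*

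$$h(\varepsilon)\ge(1-o(1))\log_{2p}\log(1/\varepsilon).$$

**Proof.** Theorem 3 gives the lower bound on $\Delta_\infty$.

*Step 1 (construction).* Let $L$ be the power of two in $[\varepsilon^{-\theta_\infty},2\varepsilon^{-\theta_\infty})$. Then $L\ge2$ and $\varepsilon^pL^{p+1/2}\le C$. For all $\ell,\ell'>0$,

$$\frac{\sigma(4\ell)}{\sqrt{\ell'}}\le\frac CL\Big(\frac\ell L\Big)^p\Big(\frac L{\ell'}\Big)^{1/2}. \tag{15}$$

Put $s_j=\lceil(2p)^j\rceil+2j-1$, a strictly increasing integer sequence with $s_0=0$. Let $h$ be the least index with $s_h\ge\log_2L$. Then $h\le1+\log_{2p}\log_2L$. For $0\le j<h$, set

$$L_{h-j}=L2^{-s_j},\qquad\eta_{h-j}=4^{-s_{j+1}}.$$

*Step 2 (summation).* We have $L_{h-j-1}\ge L2^{-s_{j+1}}$, including when $j=h-1$. Also,

$$\tfrac12s_{j+1}-ps_j\le p+1-(2p-1)j,\qquad\log(e/\eta_{h-j})\le C(2p)^j.$$

By (15), tier $h-j$ contributes to (10) at most

$$\frac CL\Big[\big(2^{-(2p-1)}\sqrt{2p}\,\big)^j+2^{-s_{j+1}}\Big].$$

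Both terms are summable in $j$, because $2p<4^{2p-1}$ for $p>1/2$. The total loss is at most $C/L$.

*Step 3 (necessity).* Summing the geometric series gives

$$\theta_\infty-\theta_h=\frac{\theta_h\theta_\infty}{G_h}(2p)^{-h}\ge c(2p)^{-h}.$$

If $\Delta_h\le M\Delta_\infty$, Theorem 3 and Step 2 imply $\varepsilon^{\theta_h-\theta_\infty}\le CM(h+1)$. Therefore

$$(2p)^h\log\big(CM(h+1)\big)\ge c\log(1/\varepsilon).$$

Taking logarithms proves the claim. □

### 4.6. Interference with Power-Law Path Loss

We now remove the finite interference range. Keep the geometry and Assumption 2, drop the modes and constraint (1), and let each $A_i\subset[0,1]^m$ be compact. Replace Assumption 1 by the requirement that the utilities $u_i(x,a)\in[0,1]$ satisfy

$$|u_i(x,a)-u_i(x',a')|\le K\sum_j\frac{\min\{1,\|x_j-x_j'\|_2\}+\|a_j-a_j'\|_\infty}{\max\{1,|i-j|\}^{\alpha}}. \tag{16}$$

**Theorem 5** (Unlimited Interference Range). *Let $m\ge5$ and $K\ge4$, and use profile (2) with $p>1/2$. If $\alpha>3+1/(2p-1)$, the minimax loss of causal policies in this class is $\Theta(\varepsilon^{2p/(2p+1)})$.*

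**Proof.** With phases rescaled to $[0,1]$, network (11) satisfies (16). Theorem 2 gives the lower bound.

*Step 1 (scales).* Choose $\gamma$ with $1/(\alpha-3)<\gamma<2p-1$, and take $L$ as in Theorem 4. Let $L_1<\dots<L_h=L$ be all powers of two $\ell\le L$ with $(L/\ell)^\gamma\le\ell$. Put $w_k=(L/L_k)^\gamma$. Then $1\le w_k\le L_k$, and minimality of $L_1$ gives $w_1/L_1\ge2^{-\gamma-1}$. Use the randomly shifted grids of Theorem 1 and the ages $\tau_k=4L_k$.

*Step 2 (truncation).* Let $\mathcal I_i$ contain every cell $j$ except those for which, for some $k$, the cells $i,j$ lie in different tier-$k$ squares and $|i-j|>w_k$. Obtain $U_i$ from $u_i$ by freezing the excluded states and actions at default values.

The tier-$k$ grid separates $i$ and $j$ with probability at most $2|i-j|/L_k$. A ball of radius $r\ge1$ contains at most $Cr^2$ cells. Hence

$$\mathbb E_\xi\sup|u_i-U_i|\le C\sum_k\frac1{L_k}\sum_{j:\,|i-j|>w_k}|i-j|^{1-\alpha}\le C\sum_k\frac{w_k^{3-\alpha}}{L_k}=\frac CL\sum_k\Big(\frac{L_k}L\Big)^{\gamma(\alpha-3)-1}\le\frac CL.$$

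Replacing $u_i$ by $U_i$ adds at most twice this amount to the loss.

*Step 3 (commitment).* Apply Sections 3.2 and 3.3 with $b_j=a_j$. A tier-$k$ master uses only cells within distance $w_k\le L_k$ of its square, so the policy is causal.

The event $t(j)>k$ requires $j$ to be within $w_k$ of the tier-$k$ grid, and has probability at most $4w_k/L_k$. Consecutive sides differ by a factor of two, and $w_1/L_1\ge c$. Therefore

$$\Pr[t(j)=k]\le Cw_k/L_k\quad(1\le k\le h),\qquad\Pr[t(j)=h+1]\le4/L.$$

At tier $k$, let $B_j$ be an $\eta_k$-net of $A_j$, with $\eta_k=(L_k/L)^{\gamma+2}$ and $\log|B_j|\le C\log(e/\eta_k)$. The coefficients in (16) have bounded row and column sums. Defaults and rounding thus cost at most

$$\frac CL+C\sum_k\frac{\eta_kw_k}{L_k}\le\frac CL$$

per cell in expectation. By Proposition 1 and (15), commitment costs at most

$$\frac CL\sum_k\Big(\frac{L_k}L\Big)^{p-(1+\gamma)/2}\sqrt{\log(e/\eta_k)}\le\frac CL,$$

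since $p>(1+\gamma)/2$. Fixing a suitable shift completes the proof. □

## 5. Proposed Algorithm

Algorithm 1 runs the policy of Theorem 1 over a unit-speed backhaul, with each master located inside its square. Computation time is not counted. Successive slots are handled in a pipeline.

**Algorithm 1** Sample-and-Commit Coordination for the Slot at Time 0

**Require:** nested squares, tier labels, finite sets $B_j$, and the functions $U_i$.

1. For $k=h,h-1,\dots,1$:
   - At time $-4L_k$, each cell $j$ samples its forecast and sends the sample to the tier-$k$ masters whose clusters meet $N[j]$.
   - At time $-2L_k$, each tier-$k$ master solves (7) and sends its commitments throughout its square.
2. At time $0$, each BS solves (4) with its fresh local information.

A sample travels a distance of at most $L_k+1\le2L_k$, so it arrives in time. Tier-$k$ commitments arrive by time $-L_k\le-2L_{k-1}$, when the next tier needs them.

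## 6. Complexity and Communication Analysis

### 6.1. Computational Complexity

Let $\eta=\min_k\eta_k$. A master can solve (7) by dynamic programming across its square, retaining only the $O(L_k)$ variables in a strip of constant width. This takes $\exp(O(L_k\log(e/\eta)))$ evaluations of the single-cell problem (4). For fixed design parameters, the total work is linear in $n$.

### 6.2. Communication Overhead

In each slot, a cell sends one state sample per tier to at most four masters. Each BS needs $O(\log(e/\eta))$ bits of commitments. This count depends on the numbers of antennas and RIS elements only through the regularity constant $K$. Precoders and RIS phases are chosen locally, while the functions $U_i$ must be supplied to the masters offline.

## 7. Results and Discussion

### 7.1. Effect of Depth and Prediction

Table 1 evaluates the exponents of Theorem 3. A larger exponent means a smaller loss as $\varepsilon\to0$.

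**Table 1.** Minimax exponents $\theta_h$.

| Forecast error | $h=1$ | $h=2$ | $h=3$ | All causal policies |
|---|---|---|---|---|
| Diffusive, $p=1/2$ | 1/3 | 2/5 | 3/7 | 1/2 |
| Linear, $p=1$ | 1/2 | 3/5 | 7/11 | 2/3 |
| Tracked velocity, $p=3/2$ | 3/5 | 12/17 | 39/53 | 3/4 |

The lower bounds concern information. No amount of training or model capacity lets a one-snapshot policy reach the two-tier exponent on network (11). The returns from depth nevertheless diminish quickly: for $p=3/2$, three tiers give about 0.736, against a limit of 0.75. The proof of Theorem 3 also gives a sizing rule, namely that tier $k$ should have side length of order $\varepsilon^{-\theta_hG_k/G_h}$.

### 7.2. Limitations and Future Research Directions

First, the results are worst-case and asymptotic, and particular networks can be easier. The converse uses capped rates and continuous phases. With $B$-bit phases, rounding lowers the centralized optimum by $O(2^{-B})$ per cell, so Theorem 2 holds with that amount subtracted.

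Second, states are independent across cells and unaffected by actions. Handover penalties, queues, and the effect of sensing effort on later estimates are not covered. Minimum-rate requirements must be expressed through the utility. We therefore do not solve the full sequential problem of [1] or analyze its neural training procedure.

Third, depth counts information ages. A peer-to-peer protocol with memory can emulate many tiers, and it is then subject only to the bound for causal policies.

Finally, logarithmic gaps remain at fixed depth and for $p\le1/2$, and the masters' exact optimization is exponential in the cluster side.

## 8. Conclusions

For per-slot interference coordination with independent exogenous states and Lipschitz utilities, the forecast profile and the number of tiers determine the worst-case cost of backhaul delay up to logarithmic factors. Under power-law forecast errors, every added tier strictly improves the exponent. When $p>1/2$, a doubly logarithmic number of tiers is necessary and sufficient to match the minimax loss of all causal policies within a constant factor. Nested masters that commit only shared modes and interference budgets attain this loss while always respecting the interference limits.
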